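# Semidefinite Programming Relaxation and Valid Inequalities with Few Negative Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujie and Kojima proved that, under a Slater condition, the SDP (semidefinite programming) relaxation of $m$ quadratic inequalities agrees up to closure with the relaxation by those nonnegative combinations that are convex. We admit combinations whose Hessians have at most $r$ negative eigenvalues. The equivalence extends to every $r$, with a strengthened SDP relaxation, if the inequalities are strict or some combination is strictly convex. Our main result is the worst-case error of these relaxations. If the coefficient matrices have spectral norm at most one and $r\le m-1$, both relaxations lie in the convex hull of the region obtained by subtracting $\epsilon I$ from each matrix, for any $\epsilon>10\sqrt{\log(m/(r+1))/(r+1)}$. This bound is independent of the number of variables. Capped at the trivial value one, it is optimal up to an absolute constant for all $m$ and $r$.

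**Key words.** Semidefinite Program, Nonconvex Quadratic Program, Aggregation, Negative Eigenvalue, Convex Hull

## 1 Introduction.

Let $\mathcal S(N)$ be the space of real symmetric matrices of order $N$, and $\mathcal S(N)_+$ its positive semidefinite cone. We write $\|\cdot\|$ for the Euclidean and spectral norms, co for the convex hull, and $\nu(A)$ for the number of negative eigenvalues of $A$. Thus $\nu(A)\le r$ if and only if $A$ is positive semidefinite on a subspace of codimension at most $r$. For $m,n\ge1$, consider the QP (quadratic program)

$$\text{Minimize } c^Ty\ \text{ subject to } y\in\mathcal F\equiv\{y\in H: y^TP_ky\le0\ (k=1,\dots,m)\},\tag{1}$$

where

$$H\equiv\{y=(1,x):x\in R^n\},\qquad P_k\equiv\begin{pmatrix}\pi_k&q_k^T/2\\ q_k/2&Q_k\end{pmatrix}\in\mathcal S(1+n).$$

Let $\Delta\equiv\{t\in R^m:t\ge0,\ \sum_kt_k=1\}$, $P(t)\equiv\sum_kt_kP_k$ and $Q(t)\equiv\sum_kt_kQ_k$. Each $t\in\Delta$ gives a valid inequality $y^TP(t)y\le0$ for $\mathcal F$, called an *aggregation*. For an integer $r\ge0$, put

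$$\widetilde T_r\equiv\{t\in\Delta:\nu(Q(t))\le r\},\qquad \widetilde{\mathcal F}_r\equiv\{y\in H:y^TP(t)y\le0\ (t\in\widetilde T_r)\}.\tag{2}$$

The main theorem of Fujie and Kojima [10, Theorem 2.3] concerns the level $r=0$. It identifies $\widetilde{\mathcal F}_0$ with the closure of the SDP relaxation under a Slater condition, and shows that the strictly convex boundary points of $\widetilde{\mathcal F}_0$ are feasible. Kojima and Tunçel [11] developed this equivalence into a successive relaxation method that generates new quadratic inequalities. The closure is known to be unnecessary when some $Q(t)$ is positive definite (see [16]).

Later work asks when aggregations determine $\operatorname{co}\mathcal F$. Level zero suffices when the $Q_k$ consist of sufficiently many identical blocks [16] (see also [6]). Aggregations with one negative eigenvalue suffice for two strict inequalities [17]. They also suffice for three inequalities under additional hypotheses [8, 9], and for strict inequalities with hidden hyperplane convexity [7]. For arbitrary quadratic forms, the theories of Arutyunov and Karamzin [2, 3, 4] and of Agrachev and Lerario [1] lead to multipliers with about $m$ negative eigenvalues.

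The present paper treats all levels, with no structural assumption on the $P_k$. We obtain

- an extension of the three assertions of the Fujie–Kojima theorem to every $r$, and
- upper and lower bounds, matching up to an absolute constant, on the worst-case error of $\widetilde{\mathcal F}_r$.

To measure the error, scale the constraints so that

$$\|P_k\|\le1\quad(k=1,\dots,m).\tag{3}$$

This changes neither $\mathcal F$ nor any of our relaxations. Define

$$\mathcal F(\epsilon)\equiv\{y\in H:y^TP_ky\le\epsilon\|y\|^2\ (k=1,\dots,m)\},\qquad \omega(m,r)\equiv\sqrt{\frac{\max\{0,\log(m/(r+1))\}}{r+1}}.$$

The points of $\mathcal F(\epsilon)$ are those that become feasible when each $P_k$ is suitably perturbed by at most $\epsilon$. In particular $\mathcal F(1)=H$. We prove that the worst-case threshold for the inclusion $\widetilde{\mathcal F}_r\subseteq\operatorname{co}\mathcal F(\epsilon)$ is of order $\min\{1,\omega(m,r)\}$. Hence $O(\epsilon^{-2}\log m)$ negative eigenvalues give accuracy $\epsilon$ in every dimension. We know of no earlier estimate of this kind in the range $1\le r\le m-2$.

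Section 2 defines the corresponding SDP relaxations and states the main theorem. Section 3 contains the central argument, which constructs an aggregation with few negative eigenvalues on a hyperplane. Section 4 establishes the duality between the two families of relaxations. The proof is completed in Section 5, and its scope is discussed in Section 6.

## 2 Main Theorem.

Write $A\bullet B\equiv\operatorname{Tr}AB$. For a subspace $L$ of $R^n$, let $\widehat{\mathcal F}(L)$ be the set of $y=(1,x)$ for which some $X\in\mathcal S(n)$ satisfies

$$Y\equiv\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\in\mathcal S(1+n)_+,\quad P_k\bullet Y\le0\ (k=1,\dots,m),\quad Xv=xx^Tv\ (v\in L).\tag{4}$$

This is the SDP relaxation with the identity $X=xx^T$ retained along $L$. For fixed $y$ and $L$, it is an SDP feasibility problem. Put

$$\widehat{\mathcal F}_r\equiv\bigcap_{\dim L\le r}\widehat{\mathcal F}(L).$$

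Then $\widehat{\mathcal F}_0$ is the SDP relaxation of [10]. A superscript $\circ$ on $\widetilde{\mathcal F}_r$, $\widehat{\mathcal F}(L)$ or $\widehat{\mathcal F}_r$ means that "$\le0$" is replaced by "$<0$" in (2) or (4). The substitution $Z=X-xx^T$ and a Schur complement give the following description.

**Lemma 2.1** *Let $\mathcal Z(L)$ be the convex cone generated by the matrices $uu^T$ with $u\in L^\perp$. A point $y\in H$ lies in $\widehat{\mathcal F}(L)$ if and only if some $Z\in\mathcal Z(L)$ satisfies*

$$y^TP_ky+Q_k\bullet Z\le0\quad(k=1,\dots,m).$$

*The same holds for $\widehat{\mathcal F}^\circ(L)$ with strict inequalities.* ∎

The next condition is assumed only where it is mentioned.

**Condition 2.2 (definiteness)** $Q(\bar t)$ is positive definite for some $\bar t\in\Delta$. ∎

We call $y\in\widetilde{\mathcal F}_r$ a *regular boundary point of* $\widetilde{\mathcal F}_r$ if there is a $t\in\Delta$ such that $y^TP(t)y=0$ and $Q(t)$ has at least $n-r$ positive eigenvalues. For $r=0$ these are the strictly convex boundary points of [10].

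**Theorem 2.3 (main theorem)** *Let $r\ge0$ be an integer.*

1. *$\mathcal F\subseteq\widehat{\mathcal F}_r\subseteq\widetilde{\mathcal F}_r$.*

2. *$\widehat{\mathcal F}^\circ_r=\widetilde{\mathcal F}^\circ_r$. Under Condition 2.2, also $\widehat{\mathcal F}_r=\widetilde{\mathcal F}_r$.*

3. *All regular boundary points of $\widetilde{\mathcal F}_r$ lie in $\mathcal F$.*

4. *Under the scaling (3),*
$$\widetilde{\mathcal F}_r\subseteq\operatorname{co}\mathcal F(\epsilon)\quad\text{for every }\epsilon>10\,\omega(m,r).$$

5. *For every $m\ge r+2$ there is a strictly feasible QP with $m$ constraints, $n=r+1$ and $Q_k=\pm I/2$, satisfying (3) and Condition 2.2, such that*
$$\widehat{\mathcal F}_r\not\subseteq\operatorname{co}\mathcal F(\epsilon)\quad\text{for }\epsilon=\tfrac1{60}\min\{1,\omega(m,r)\}.$$ ∎

Assertions 4 and 5 are the principal contribution. Assertions 1–3 with $r=0$ contain the main theorem of [10]. Indeed, the Slater condition assumed there provides a point $y'\in\widehat{\mathcal F}_0^\circ$. For $y\in\widetilde{\mathcal F}_0$ and $0<\alpha\le1$, convexity of the aggregations gives $(1-\alpha)y+\alpha y'\in\widetilde{\mathcal F}_0^\circ\subseteq\widehat{\mathcal F}_0$. So the closed set $\widetilde{\mathcal F}_0$ is the closure of $\widehat{\mathcal F}_0$.

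The theorem also bounds optimal values, and it applies to the ordinary SDP relaxation of problems with repeated blocks.

**Corollary 2.4** *Assume (3), and let $\epsilon>10\,\omega(m,r)$.*

1. *For every $c\in R^{1+n}$,*
$$\inf_{\mathcal F(\epsilon)}c^Ty\le\inf_{\widetilde{\mathcal F}_r}c^Ty\le\inf_{\widehat{\mathcal F}_r}c^Ty\le\inf_{\mathcal F}c^Ty.$$

2. *If each $Q_k$ has the form $I_{r+1}\otimes A_k$, then $\operatorname{co}\mathcal F\subseteq\widehat{\mathcal F}_0\subseteq\operatorname{co}\mathcal F(\epsilon)$. The order $\min\{1,\omega(m,r)\}$ of the error cannot be improved within this class.*

3. *If $r\ge m-1$ and Condition 2.2 holds, then $\operatorname{co}\widetilde{\mathcal F}_r=\operatorname{co}\mathcal F$. This can fail for each $r\le m-2$.* ∎

Both statements are proved in Section 5.

## 3 A Single Hyperplane.

As in [7, 9], we first restrict the quadratic forms to a separating hyperplane.

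**Lemma 3.1** *If $y\in H\setminus\operatorname{co}\mathcal F(\epsilon)$, then $y$ lies in an $n$-dimensional subspace $V$ of $R^{1+n}$ such that $\max_kz^TP_kz\ge\epsilon\|z\|^2$ for all $z\in V$.*

*Proof:* The set $O\equiv\{z\in H:\max_kz^TP_kz<\epsilon\|z\|^2\}$ is open in $H$. So is its convex hull, which does not contain $y$. Hence some $(n-1)$-dimensional affine subspace of $H$ through $y$ misses $O$. Let $V$ be its linear span. If $z\in V$ has first coordinate $z_0\ne0$, then $z/z_0\notin O$, which is the required inequality. Such points are dense in $V$. ∎

We need a second-order condition for minimax problems. It is of the type studied in [2], and we include a proof.

**Lemma 3.2** *Let $z^*$ minimize the maximum $g$ of finitely many $C^2$ functions $g_i$ on $R^N$, and let $A\equiv\{i:g_i(z^*)=g(z^*)\}$. There are weights $\lambda_i\ge0$ $(i\in A)$ with sum one, and a subspace $U$ of codimension at most $|A|-1$, such that $\sum_{i\in A}\lambda_i\nabla g_i(z^*)=0$ and, for all $u\in U$,*

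$$\nabla g_i(z^*)^Tu=0\ \ (i\in A),\qquad\sum_{i\in A}\lambda_i\,u^T\nabla^2g_i(z^*)u\ge0.$$

*Proof:* Take a closed ball centered at $z^*$ on which $g=\max_{i\in A}g_i$. For $j=1,2,\dots$, let $z^j$ minimize

$$\phi_j(z)\equiv\frac1j\log\sum_{i\in A}e^{jg_i(z)}+\|z-z^*\|^4$$

over this ball. Since

$$g(z^*)+\|z^j-z^*\|^4\le\phi_j(z^j)\le\phi_j(z^*)=g(z^*)+\frac{\log|A|}j,$$

we have $z^j\to z^*$, and $z^j$ is an interior point for large $j$. Let $\lambda_i^j$ be proportional to $e^{jg_i(z^j)}$, with sum one. The first-order condition gives $\sum_i\lambda_i^j\nabla g_i(z^j)\to0$.

Let $U^j$ consist of the $u$ for which $\nabla g_i(z^j)^Tu$ is the same for all $i\in A$. Its codimension is at most $|A|-1$. The second derivative at $z^j$ of the first term of $\phi_j$ along $u$ equals $\sum_i\lambda_i^ju^T\nabla^2g_i(z^j)u$ plus $j$ times the $\lambda^j$-variance of the numbers $\nabla g_i(z^j)^Tu$. The variance vanishes on $U^j$, so the second-order condition gives

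$$\sum_i\lambda_i^j\,u^T\nabla^2g_i(z^j)u\ge-12\|z^j-z^*\|^2\|u\|^2\quad(u\in U^j).$$

Pass to a subsequence along which $\lambda^j\to\lambda$, the $U^j$ have a common dimension, and orthonormal bases of them converge to a basis of a subspace $U$. For $u\in U$, the numbers $\nabla g_i(z^*)^Tu$ are equal and have $\lambda$-average zero, so they vanish. The other assertions follow by taking limits. ∎

In the rest of this section, $B_1,\dots,B_m\in\mathcal S(N)$ satisfy

$$\|B_k\|\le1\ \ (k=1,\dots,m),\qquad\max_kz^TB_kz\ge\epsilon\|z\|^2\ \ (z\in R^N).\tag{5}$$

We fix a unit vector $a\in R^N$ and write $B(t)\equiv\sum_kt_kB_k$.

Lemma 3.2 loses about one dimension for each active function. We therefore add one more function, which prevents many of the others from being active together. This device is suggested by the exponential sum condition of Lovett and Meka [12] and by the regularized maxima of Pesenti and Vladu [13], both from discrepancy theory.

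**Lemma 3.3** *Let $p$ be an integer with $1\le p\le r$ and $p<m$, and put*

$$\ell\equiv\log\frac mp,\qquad\mu\equiv\frac{m-p+1}{m(r-p+1)}.$$

*If (5) holds with $\epsilon>\sqrt{8\ell\mu}$, then some $t\in\Delta$ satisfies*

$$a^TB(t)a>0\quad\text{and}\quad\nu(B(t))\le r-1.\tag{6}$$

*Proof:* Let $\eta\equiv\sqrt{2\mu/\ell}$, so that $\eta\ell=2\mu/\eta$ and $2\eta\ell=\sqrt{8\ell\mu}$. Choose $\beta$ with $2\eta\ell<\beta<\epsilon$. Define

$$\begin{aligned}
g_k(z)&\equiv z^T(B_k-\beta I)z-a^TB_ka\quad(k=1,\dots,m),\\
\theta(z)&\equiv\eta(1+\|z\|^2),\\
g_0(z)&\equiv\theta(z)\log\Big(\frac1p\sum_{k=1}^me^{g_k(z)/\theta(z)}\Big),
\end{aligned}$$

and $g\equiv\max\{g_0,g_1,\dots,g_m\}$. By (5), $g(z)\ge(\epsilon-\beta)\|z\|^2-1$, so $g$ has a minimizer. From now on $z$ denotes this minimizer, and $\theta\equiv\theta(z)$. Since $g_k(a)=-\beta$ for $k\ge1$,

$$g(z)\le g(a)=-\beta+2\eta\ell<0.\tag{7}$$

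Take $A$, $\lambda$ and $U$ from Lemma 3.2, and set $\lambda_i=0$ for $i\notin A$. Below, $k$ always ranges over $1,\dots,m$.

*Step 1: the multiplier.* Let $w_k$ be proportional to $e^{g_k(z)/\theta}$, with sum one. Regard $g_0$ as a function of $g_1,\dots,g_m$ and $\theta$. Its partial derivatives are $w_1,\dots,w_m$ and

$$h\equiv-\sum_kw_k\log w_k-\log p\le\ell.$$

Moreover $g_0(z)=\sum_kw_kg_k(z)+h\theta$. If $0\in A$, then $g_0(z)\ge\max_kg_k(z)$, and so $h\ge0$. Put

$$t_k\equiv\lambda_k+\lambda_0w_k,\qquad\rho\equiv\lambda_0\eta h,\qquad M\equiv B(t)-(\beta-\rho)I.$$

Then $t\in\Delta$ and $0\le\rho\le\eta\ell$. As $\nabla g_0(z)=\sum_kw_k\nabla g_k(z)+2h\eta z$, the first-order condition reads $Mz=0$. Consequently

$$g(z)=\sum_{i\in A}\lambda_ig_i(z)=z^TMz-a^TB(t)a+\rho=\rho-a^TB(t)a.$$

By (7), $a^TB(t)a>\rho\ge0$.

*Step 2: few functions are active.* Let $A'\equiv A\setminus\{0\}$. The inequality $g_0(z)\le g(z)$ means that

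$$\sum_ke^{(g_k(z)-g(z))/\theta}\le p.$$

The terms with $k\in A'$ equal one, all $m$ terms are positive, and $m>p$. Hence $|A'|\le p-1$. Let $J$ consist of $p-1$ indices with the largest weights $w_k$. Then

$$A'\subseteq J,\qquad\sum_{k\notin J}w_k\le\frac{m-p+1}m.\tag{8}$$

Let $E\equiv\{u\in R^N:u^Tz=0\}$ and

$$W\equiv\{u\in U\cap E:u^TB_kz=0\ (k\in J\setminus A')\}.$$

Since $|A|-1\le|A'|$, the codimension of $W$ in $E$ is at most $p-1$. For $u\in E$ we have $\nabla g_k(z)^Tu=2u^TB_kz$, and on $U$ this vanishes for $k\in A'$. Thus $u^TB_kz=0$ for all $u\in W$ and all $k\in J$.

*Step 3: the negative eigenvalues.* Let $u\in W$. Along $u$, the function $\theta(\cdot)$ has first derivative zero and second derivative $2\eta\|u\|^2$. The Hessian of $g_0$ with respect to $(g_1,\dots,g_m)$ is $(\operatorname{diag}(w)-ww^T)/\theta$. The chain rule therefore gives

$$\tfrac12u^T\nabla^2g_0(z)u\le\sum_kw_k\,u^T(B_k-\beta I)u+h\eta\|u\|^2+\frac2\theta\sum_{k\notin J}w_k(u^TB_kz)^2.$$

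By Lemma 3.2 and $\lambda_0\le1$,

$$0\le u^TMu+\frac2\eta\,u^TGu\quad(u\in W),\qquad G\equiv\sum_{k\notin J}w_k\frac{B_kzz^TB_k}{1+\|z\|^2}.\tag{9}$$

The matrix $G$ is positive semidefinite, and $\operatorname{Tr}G\le(r-p+1)\mu$ by (5) and (8). So at most $r-p$ of its eigenvalues exceed $\mu$. Let $W'$ consist of the vectors of $W$ orthogonal to the corresponding eigenvectors. Its codimension in $E$ is at most $r-1$. For $u\in W'$, (9) yields

$$u^TB(t)u\ge\Big(\beta-\rho-\frac{2\mu}\eta\Big)\|u\|^2\ge(\beta-2\eta\ell)\|u\|^2\ge0.$$

Finally, $B(t)z=(\beta-\rho)z$ with $\beta>\rho$, and $z$ is orthogonal to $W'$. Hence $B(t)$ is positive semidefinite on $W'+Rz$. This subspace has codimension at most $r-1$ in $R^N$, whether or not $z=0$. ∎

It remains to choose $p$. The result is a quantitative extension, to any number of forms, of Yuan's lemma [18] on two quadratic forms.

**Lemma 3.4** *If $r\ge1$ and (5) holds with $\epsilon>10\,\omega(m,r)$, then some $t\in\Delta$ satisfies (6).*

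*Proof:* Let $s\equiv r+1\ge2$ and $\xi\equiv m/s$. When $m>s$, it suffices to find an integer $p$ with $1\le p\le r$ for which

$$\mu\le3/s,\qquad\ell\le4\log\xi.\tag{10}$$

Indeed, then $8\ell\mu\le96\,\omega(m,r)^2<\epsilon^2$, and Lemma 3.3 applies.

*Case $m>s^2$.* Take $p=1$. Then $\mu=1/(s-1)\le2/s$ and $\ell=\log m\le2\log\xi$.

*Case $s<m\le s^2$.* Take $p=\lfloor s^2/m\rfloor$, so that $1\le p\le r$. We have $m(s-p)\ge s(m-s)$ and $m-s+1\le2(m-s)$. Hence

$$\mu=\frac1m+\frac{m-s+1}{m(s-p)}\le\frac1m+\frac2s\le\frac3s.$$

If $\xi^2\ge2$, then $p\ge s^2/(2m)$ gives $m/p\le2\xi^2\le\xi^4$. If $\xi^2<2$, then

$$\xi^2(2-\xi)-1=(\xi-1)(1+\xi-\xi^2)\ge0.$$

The integer $2s-m$ is at most $s^2/m$, so $p\ge s(2-\xi)\ge s/\xi^2$ and $m/p\le\xi^3$. In both cases (10) holds.

*Case $m\le s$.* Here only $\epsilon>0$ is assumed. This endpoint is an index bound of the kind known from [3, 4], and we give a direct proof. Put

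$$B_k'\equiv B_k-\tfrac\epsilon2I,\qquad B'(t)\equiv\sum_kt_kB_k',\qquad\sigma_k(z)\equiv a^TB_ka-z^TB_k'z.$$

The set where all $\sigma_k\ge0$ is compact by (5), and $\sigma_k(a)=\epsilon/2$. So $\prod_k\sigma_k$ attains its maximum over this set at a point $z$ with all $\sigma_k(z)>0$. Let $t\in\Delta$ have $t_k$ proportional to $1/\sigma_k(z)$. The optimality conditions for $-\sum_k\log\sigma_k$ are

$$B'(t)z=0,\qquad B'(t)+2\sum_k\frac{t_k}{\sigma_k(z)}B_k'zz^TB_k'\in\mathcal S(N)_+.$$

The first gives $a^TB(t)a=\sum_kt_k\sigma_k(z)>0$. It also shows that the vectors $B_k'z$ are linearly dependent, so their orthogonal complement $U$ has codimension at most $m-1$. By the second, $B'(t)$ is positive semidefinite on $U$.

If $z=0$, then $U=R^N$. Otherwise $z\notin U$ by (5), and $B'(t)$ is positive semidefinite on $U+Rz$, which has codimension at most $m-2$. Either way $\nu(B(t))\le\nu(B'(t))\le r-1$. ∎

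## 4 Duality.

For a subspace $L$ of $R^n$, let $T(L)$ be the set of $t\in\Delta$ for which $Q(t)$ is positive semidefinite on $L^\perp$. Equivalently, $Q(t)\bullet Z\ge0$ for all $Z\in\mathcal Z(L)$. Note that

$$\widetilde T_r=\bigcup_{\dim L\le r}T(L).\tag{11}$$

The scaling (3) plays no role in this section.

**Lemma 4.1** *Let $y\in H$.*

1. *If $y\in\widehat{\mathcal F}(L)$, then $y^TP(t)y\le0$ for all $t\in T(L)$.*

2. *$y\in\widehat{\mathcal F}^\circ(L)$ if and only if $y^TP(t)y<0$ for all $t\in T(L)$.*

3. *Under Condition 2.2, the converse of assertion 1 holds.*

*Proof:* For $t\in T(L)$ and $Z\in\mathcal Z(L)$,

$$y^TP(t)y\le\sum_kt_k\,(y^TP_ky+Q_k\bullet Z).$$

With Lemma 2.1, this proves assertion 1 and the "only if" part of assertion 2.

Suppose that $y\notin\widehat{\mathcal F}^\circ(L)$. The vectors $(y^TP_ky+Q_k\bullet Z)_{k=1}^m$ with $Z\in\mathcal Z(L)$ then form a convex set that misses the open negative orthant. Separation gives $t\in\Delta$ with

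$$y^TP(t)y+Q(t)\bullet Z\ge0\quad(Z\in\mathcal Z(L)).$$

Since $\mathcal Z(L)$ is a cone containing zero, $t\in T(L)$ and $y^TP(t)y\ge0$. This completes assertion 2.

Now suppose that $y^TP(t)y\le0$ on $T(L)$, and let $\delta>0$. Apply assertion 2 with each $\pi_k$ replaced by $\pi_k-\delta$. We obtain $Z_\delta\in\mathcal Z(L)$ with $y^TP_ky+Q_k\bullet Z_\delta<\delta$ for all $k$. In particular $Q(\bar t)\bullet Z_\delta<\delta-y^TP(\bar t)y$, so under Condition 2.2 the $Z_\delta$ stay bounded as $\delta\to0$. The cone $\mathcal Z(L)$ is closed, and any limit point shows that $y\in\widehat{\mathcal F}(L)$. ∎

## 5 Proof of the Main Theorem.

(i) Taking $Z=0$ in Lemma 2.1 gives the first inclusion. The second follows from assertion 1 of Lemma 4.1 and (11).

(ii) Combine assertions 2 and 3 of Lemma 4.1 with (11).

(iii) We use the perturbation argument of [10]. Let $t$ be as in the definition of a regular boundary point $y$, and fix $k$. For small $\delta>0$, the matrix $(1-\delta)Q(t)+\delta Q_k$ still has at least $n-r$ positive eigenvalues. The corresponding multiplier thus lies in $\widetilde T_r$, and its inequality at $y$ reads $\delta\,y^TP_ky\le0$. Hence $y\in\mathcal F$.

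(iv) First let $r=0$. If $m\ge2$, then $\epsilon>1$ and $\mathcal F(\epsilon)=H$. If $m=1$ and $Q_1\in\mathcal S(n)_+$, then $\widetilde{\mathcal F}_0=\mathcal F$. If $m=1$ and $v^TQ_1v<0$ for some $v$, then for every $x$ both points $(1,x\pm\alpha v)$ are feasible when $\alpha$ is large. So $\operatorname{co}\mathcal F=H$.

Now let $r\ge1$ and $y\in H\setminus\operatorname{co}\mathcal F(\epsilon)$. Take $V$ from Lemma 3.1, and let the columns of $D$ be an orthonormal basis of $V$. The matrices $B_k\equiv D^TP_kD$ satisfy (5), and $a\equiv D^Ty/\|y\|$ is a unit vector. Lemma 3.4 gives $t\in\Delta$ with

$$y^TP(t)y=\|y\|^2\,a^TB(t)a>0,\qquad\nu(Q(t))\le\nu(P(t))\le\nu(B(t))+1\le r.$$

Here we used that $Q(t)$ is a principal submatrix of $P(t)$ and that $V$ has codimension one. Therefore $y\notin\widetilde{\mathcal F}_r$.

(v) Let $n\equiv r+1<m$ and $\gamma\equiv\min\{1,\omega(m,r)\}$. We first find a set of at most $m$ unit vectors $a_k\in R^n$ such that

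$$\max_ka_k^Tx\ge\tfrac\gamma4\|x\|\quad(x\in R^n).\tag{12}$$

We use a standard block construction from the approximation of balls by polytopes. If the coordinates are split into $b$ blocks, then some block of $x$ has norm at least $\|x\|/\sqrt b$.

Suppose that $m<5n$. Use $b\equiv\min\{m-n,n\}$ nonempty blocks, each of size at most $\lceil n/b\rceil\le2n/b$. In a block of size $j$, take the $j+1$ vertices of a regular simplex inscribed in the unit sphere, whose inradius is $1/j$. This gives $n+b\le m$ vectors with

$$\max_ka_k^Tx\ge\frac{\sqrt b}{2n}\|x\|.$$

For either value of $b$ we have $\log(m/n)\le2b/n$. Thus $\gamma\le\sqrt{2b}/n$, and (12) follows.

Suppose that $m\ge5n$. Let $j\equiv\min\{n,\lfloor\log_5(m/n)\rfloor\}$, and use $b\equiv\lceil n/j\rceil\le2n/j$ nonempty blocks of size at most $j$. In each block take a maximal $1/2$-separated subset of the unit sphere. By volume comparison it has at most $5^j$ points. By maximality, each unit vector of the block has inner product at least $7/8$ with one of them. This gives at most $n5^j\le m$ vectors with

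$$\max_ka_k^Tx\ge\frac78\sqrt{\frac j{2n}}\,\|x\|\ge\frac12\sqrt{\frac jn}\,\|x\|.$$

Since $\lfloor\log_5(m/n)\rfloor\ge\frac14\log(m/n)$, we have $j/n\ge\gamma^2/4$, and (12) follows again.

By (12) the set has at least two elements. List one of them last and repeat another as often as necessary. We obtain $a_1,\dots,a_m$ with $a_k\ne a_m$ for $k<m$. Put $v_k\equiv(a_k-a_m)/2$, and define the QP by

$$y^TP_ky\equiv\tfrac12(\|x\|^2-1)+v_k^Tx\quad(k<m),\qquad y^TP_my\equiv\tfrac12(1-\|x\|^2).$$

The scaling (3) holds because $\|v_k\|\le1$, and Condition 2.2 holds because $Q_1=I/2$. Since $v_k^Ta_m<0$ for $k<m$, the point $x=(1+\delta)a_m$ is strictly feasible for small $\delta>0$.

If $\dim L\le r=n-1$, there is a unit vector $u\in L^\perp$. Then $x=0$ and $X=uu^T$ satisfy (4). Hence $(1,0)\in\widehat{\mathcal F}_r$.

Let $\epsilon=\gamma/60$, let $(1,x)\in\mathcal F(\epsilon)$, and put $\tau\equiv\|x\|$. As $\epsilon\le1/60$, the $m$th constraint gives $31\tau^2\ge29$, and the first gives $29\tau^2-60\tau-31\le0$. Thus $1/3<\tau<3$, and so $1+\tau^2\le10\tau/3$. Adding the $k$th and the $m$th constraints yields

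$$v_k^Tx\le2\epsilon(1+\tau^2)\le\gamma\tau/9\quad(k<m).$$

If $a_m^Tx\le0$, then (12) would give some $k<m$ with $v_k^Tx\ge\gamma\tau/8$, a contradiction. Therefore $a_m^Tx>0$ throughout $\mathcal F(\epsilon)$, and $(1,0)\notin\operatorname{co}\mathcal F(\epsilon)$. ∎

*Proof of Corollary 2.4:* Assertion 1 follows from (i) and (iv).

In assertion 2, $\nu(Q(t))$ is always a multiple of $r+1$, so $\widetilde{\mathcal F}_0=\widetilde{\mathcal F}_r$. The inclusions follow from (i), (iv) and the convexity of $\widehat{\mathcal F}_0$. The QPs in (v) belong to this class and satisfy $\widehat{\mathcal F}_r\subseteq\widehat{\mathcal F}_0$, which proves optimality of the order.

In assertion 3, $\omega(m,r)=0$. By (iv) and Carathéodory's theorem, each $y\in\widetilde{\mathcal F}_r$ is a convex combination of $n+1$ points of $\mathcal F(\delta)$, for every $\delta>0$. These sets are compact once $\delta$ is below the least eigenvalue of $Q(\bar t)$, and they decrease to $\mathcal F$ as $\delta\to0$. Taking convergent subsequences of the points and weights gives $y\in\operatorname{co}\mathcal F$. Failure for $r\le m-2$ follows from (v). ∎

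## 6 Concluding Discussion.

For $r\ge1$, a Slater condition alone does not make $\widetilde{\mathcal F}_r$ the closure of $\widehat{\mathcal F}_r$. This is the reason for the form of assertion 2 of Theorem 2.3. Take variables $(\zeta,u,w)\in R\times R^{r+1}\times R^{r+1}$ and the constraints

$$\|u\|^2+\zeta(1-\zeta)\le0,\qquad\zeta-1\le0,\qquad u^Tw+\zeta-\tfrac12\le0.$$

They hold strictly at $(-1,0,0)$. Every aggregation that involves the third constraint has at least $r+1$ negative eigenvalues, so $(\zeta,u,w)=(1,0,0)$ gives a point of $\widetilde{\mathcal F}_r$.

Now apply Lemma 2.1 with $L$ the $\zeta$-axis. If $\zeta>0$, the first two constraints force $\zeta=1$, $u=0$ and the vanishing of the $u$-rows of $Z$. This violates the third constraint, so $\zeta\le0$ on $\widehat{\mathcal F}_r$. For $r\ge2$, the same example shows that Condition 2.2 cannot simply be omitted from assertion 3 of Corollary 2.4.

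The quantity $\omega(m,n-1)$ is familiar from the approximation of the $n$-dimensional ball by polytopes with $m$ vertices. See Bárány and Füredi [5], and Tikhomirov [15] for the range $n<m\le2n$. The examples in (v) encode this problem. The main theorem shows that, up to a constant factor, no system of $m$ quadratic inequalities in any dimension is worse than these examples in dimension $r+1$. Assertion 2 of Corollary 2.4 is related to SDP rank reduction, for which Gaussian rounding gives estimates in terms of $\log m$ under a different normalization [14].

Two limitations should be kept in mind. The error is measured by the violation of the constraints, not by the distance to $\operatorname{co}\mathcal F$. Also, for $r\ge1$ the sets $\widetilde{\mathcal F}_r$ need not be convex, and we claim no efficient algorithm for optimizing over them. Under their respective hypotheses, the results of [7, 8, 9, 17] give exact descriptions at level one, which the general bound does not replace.
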